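# A Short Proof of Convergence for Learning Representational Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravishankar, Shah, and Neill correct a biased human decision with a ReLU node trained under an $L_1$ penalty. Their main theorem identifies the cheapest correction that removes the outcome disparity and states that gradient descent finds it. We derive both conclusions from one identity, with no enumeration of sign regions and no appeal to convex optimization theory. As in the original proof, descent is carried out subject to zero disparity, and we show that the statement is false if this constraint is simply dropped. We also give a short proof of the version with several nodes, under a sign hypothesis that cannot be omitted.

## 1 Introduction

When a human decision produces unequal outcomes, advice to the decision-maker is most useful if it names a small and specific change. Ravishankar, Shah, and Neill [1] obtain such advice by adding a few nodes to a neural model of the observed decision. The added nodes, called *representational disparity nodes*, are trained to equalize a downstream outcome while keeping their weights small.

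Concretely, suppose that a committee awards scholarships, that scholarships affect graduation, and that the log-odds of an award differ by $\delta$ between two groups. The main result of [1], Theorem 4.1, says that the cheapest one-node correction has $L_1$ norm $2\sqrt{|\delta|}$, cancels the gap exactly, and is reached by gradient descent from an explicit set of initial weights.

In this paper, we give a simpler proof. Take $\delta=-r^2$ with $r>0$, and let $w$ and $v$ be the outgoing weight and the bias of the node. Whenever $w>0$ and the disparity is zero, the $L_1$ norm of the weights equals
$$2r+\frac{(w-r)^2}{w}+\max(v,-2v).$$
This formula displays the optimal value and the optimal weights. It also shows that descent moves $w$ toward $r$ and, independently, $v$ toward $0$.

We make three contributions:

1. *Main theorem:* We prove Theorem 4.1 of [1] from this identity, for the whole initialization set and with explicit step sizes.
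2. *Extensions:* We treat several nodes and non-sensitive attributes, and we justify the zero-disparity constraint when the loss coefficients are finite.
3. *Counterexamples:* We show that the constraint in the first result and the sign hypothesis in the second cannot be removed.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proof of the main theorem is Appendix A.1, which uses none of the other results.

## 2 Related Work

The model of [1] draws on fair representation learning [2] and the algorithm-in-the-loop framework [3]. The only proof of its main theorem that we know is the original one. For each sign of $\delta$, that proof partitions the weights by the signs of three parameters and of a sum of two of them. It solves one region, reports the local optimum or infeasibility of others, invokes convexity for convergence, and argues separately that descent does not change region.

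We take from that proof the idea of eliminating the incoming weight, which produces the function $w+|\delta|/w$. Our observation is that a single elimination is valid for both signs of the bias at once, and that all remaining weights are excluded in one line. The bias may then change sign during descent, so no argument about crossing between its regions is needed.

The proof of Theorem 4.2 in [1] contains a second route to the value $2\sqrt{|\delta|}$, through the Lipschitz property of ReLU and the AM–GM inequality. That route says nothing about descent. We borrow it for our Theorem 4.2, applying it to the whole layer rather than node by node.

Balancing incoming and outgoing weights by AM–GM is standard [4], and sparsity of penalized ReLU networks is studied more generally in [5]. Our step sizes follow the classical divergent-series rule for subgradient methods [6]. The fact that a finite nonsmooth penalty can enforce a constraint exactly goes back to Eremin and Zangwill; see [7].

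## 3 The Model

**Notation and Data Generation Process**

The sensitive attribute $S$, the decision $H$, and the outcome $Y$ are binary. The remaining attributes $\mathbf X$ take finitely many values. We write $z_+=\max(z,0)$, $z_-=\max(-z,0)$, and $\sigma(z)=1/(1+e^{-z})$.

The observed decision has log-odds $\ell_s(\mathbf x)$ given $S=s$ and $\mathbf X=\mathbf x$. Its unfairness is a constant,
$$\ell_1(\mathbf x)-\ell_0(\mathbf x)=\delta\ne0,\qquad\text{and we set } r=\sqrt{|\delta|}.$$

**Architecture**

There are $k$ disparity nodes. Node $i$ has outgoing weight $w_i$, weight $u_i$ from $S$, weights $\mathbf p_i$ from $\mathbf X$, and bias $v_i$. In [1], $u_i$ and $v_i$ are written $w_{SR'_i}$ and $\mathrm{bias}_{R'_i}$. The desired decision equals $1$ with probability $\sigma(z_s(\mathbf x))$, where
$$z_s(\mathbf x)=\ell_s(\mathbf x)+\sum_{i=1}^k w_i\,(\mathbf p_i\cdot\mathbf x+u_is+v_i)_+ .$$

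**Objectives**

Objective $A$ is the disparity $|\Pr(Y=1\mid S=1)-\Pr(Y=1\mid S=0)|$ under the desired decision. We call weights *fair* if $A=0$. Objective $B$ is
$$B=\sum_{i=1}^k\big(|w_i|+\|\mathbf p_i\|_1+|u_i|+|v_i|\big).$$
The total loss is $L=aA+bB$, with $a,b>0$ and $a+b=1$.

## 4 Theoretical Results

We use the assumptions of [1], in the form in which they enter the proofs there.

(A1) The observed decision model and the outcome model are held fixed.

(A2) $\mathbf X$ and $S$ are independent.

(A3) $\Pr(Y=1\mid \mathbf x,s,h)=Y(\mathbf x,h)$ does not depend on $s$.

These give
$$A=\Big|\sum_{\mathbf x}c(\mathbf x)\big[\sigma(z_1(\mathbf x))-\sigma(z_0(\mathbf x))\big]\Big|,\qquad c(\mathbf x)=\Pr(\mathbf x)\,[Y(\mathbf x,1)-Y(\mathbf x,0)].$$

**Theorem 4.1** needs three more assumptions.

(A4) $\mathbf X$ is empty.

(A5) $k=1$.

(A6) Disparity has priority ($a\gg b$): one minimizes $B$ subject to $A=0$.

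The weights are now $\mathbf w=(w,u,v)$. With $\alpha=Y(1)-Y(0)$,
$$A=|\alpha|\,\big|\sigma(\ell_1+w(u+v)_+)-\sigma(\ell_0+wv_+)\big|,\qquad B=|w|+|u|+|v|.$$

The proof in [1] begins by giving $a\gg b$ the meaning in (A6), and the optimal loss reported there is the value of $B$. It then eliminates $u$ through the constraint and descends on the resulting function of $(w,v)$. We use the same meaning of gradient descent.

To state it precisely, let $u(w,v)$ be the value of $u$ that makes the weights fair. The proof shows that this value exists and is unique whenever $\delta w<0$. Put $F(w,v)=B(w,u(w,v),v)$. *Gradient descent* is the iteration
$$(w_{t+1},v_{t+1})=(w_t,v_t)-\eta_tg_t,\qquad u_{t+1}=u(w_{t+1},v_{t+1}),\tag{1}$$
where $g_t$ is the gradient of $F$ at $(w_t,v_t)$, or any subgradient at a kink. The initial point need not be fair, since the first update sets $u$.

Step sizes are left unspecified in [1]. We allow any sequence with
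$$0<\eta_t\le r/2,\qquad \eta_t\to0,\qquad \textstyle\sum_t\eta_t=\infty.\tag{2}$$
The steps vanish because the optimum lies on a kink, around which constant steps generally oscillate.

**Theorem 4.1** ([1, Theorem 4.1]). *Assume (A1)–(A6) and $\alpha\neq0$.*

*(i) The minimum of $B$ over fair weights is $2\sqrt{|\delta|}$. It is attained only at*
$$\mathbf w_{\min}=\big(-\operatorname{sign}(\delta)\sqrt{|\delta|},\ \sqrt{|\delta|},\ 0\big).$$

*(ii) From every initial point in $\mathcal I=\{\delta w<0,\ u>0,\ v\ge-u\}$, gradient descent (1)–(2) is well defined, its iterates converge to $\mathbf w_{\min}$, and their loss $B$ converges to $2\sqrt{|\delta|}$.*

In the scholarship example, the limit leaves the group $S=0$ untouched and adds $-\delta$ to the log-odds of the group $S=1$.

The proof solves the equation $A=0$ for $u$. When $w$ has the correct sign, the equation forces the only ReLU containing $u$ to be active, so it is linear in $u$. Substitution gives the identity of Section 1.

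**Theorem 4.2** drops (A4) and (A5), and it also covers finite $a/b$. It requires that the decision not help some individuals while harming others.

(A7) The numbers $c(\mathbf x)$ are all nonnegative or all nonpositive, and they are not all zero.

This hypothesis is absent from Theorem 4.2 of [1], but Example 3 below shows that the conclusion can fail without it. Under (A4), it says only that $\alpha\ne0$.

**Theorem 4.2.** *Assume (A1)–(A3) and (A7). The minimum of $B$ over fair weights is $2\sqrt{|\delta|}$. It is attained exactly when one node has $(w_i,u_i,v_i)=\mathbf w_{\min}$ and all other weights vanish. Moreover, there is $\gamma>0$ such that, whenever $b/a<\gamma$, these are exactly the global minimizers of $L$ over all weights.*

Thus the constraint in (A6) does not change the optimum once $a/b$ is large. The proof rests on the fact that weights of norm $B$ change each logit gap by at most $B^2/4$.

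**Proposition 4.3** shows that convergence from fair weights does not depend on eliminating $u$. A *flow* of $L$ is a locally absolutely continuous curve with $\dot{\mathbf w}\in-\partial L(\mathbf w)$ almost everywhere, where $\partial$ is the Clarke subdifferential.

**Proposition 4.3.** *Assume (A1)–(A5) and $\alpha\ne0$, and fix a fair point of $\mathcal I$. For all sufficiently small $b/a$, every flow of $L$ from that point converges to $\mathbf w_{\min}$.*

This proposition and Example 2 use one published result [8, Eq. (1.3) and Section 5]. If $f$ is locally Lipschitz and definable in an o-minimal structure, then every flow of $f$ satisfies
$$f(\mathbf w(0))-f(\mathbf w(t))=\int_0^t\operatorname{dist}^2\big(0,\partial f(\mathbf w(\tau))\big)\,d\tau.\tag{3}$$
It applies to $L$, which is built from semialgebraic functions and the exponential.

## 5 Counterexamples

The wording of Theorem 4.1 in [1] could also be read as a claim about unconstrained descent on $L$ from every point of $\mathcal I$. The proof in [1] does not address that claim, and the first two examples show that it is false. Both assume (A1)–(A5) and $\alpha\neq0$.

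**Example 1: Fixed loss coefficients**

Fix any $b<r$, and run subgradient descent on $L$ with step sizes at most $1/2$. On the cube $[-b,b]^3$, the partial derivatives of $z_0$ and $z_1$ have magnitude at most $b$ and $2b$, respectively. Since $\sigma'\le1/4$ and $a|\alpha|\le1$, each coordinate of a subgradient of $aA$ has magnitude at most $3b/4$.

The term $bB$ therefore dominates. Each nonzero coordinate steps toward $0$, and every coordinate moves by less than $b$. So the iterates never leave the cube, which contains interior points of $\mathcal I$ but not $\mathbf w_{\min}$.

**Example 2: Fixed initial weights**

It does not help to choose $b/a$ after the initial point. Let $\ell_0=0$ and $\delta<0$, so that $\sigma'(\ell_1)<\sigma'(\ell_0)$. Choose $u,v>0$ with $(u+v)\sigma'(\ell_1)<v\sigma'(\ell_0)$, and let $A_0$ be the constant value of $A$ on the plane $w=0$. Near $(0,u,v)$, the function $A$ is smooth and $\partial_wA>0$. Its flow from that point therefore has $w<0$ and $A<A_0$ at some small time.

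In this neighborhood, the subgradients of $L/a$ lie within $\sqrt3\,b/a$ of $\nabla A$. By Grönwall's inequality, for all sufficiently small $\varepsilon>0$ and $b/a$, every flow of $L/a$ from $(\varepsilon,u,v)\in\mathcal I$ reaches a point with $w<0$ and $L/a<A_0$. Since $L/a\ge A_0$ on the plane $w=0$, (3) keeps $w$ negative from then on. Flows of $L$ differ only by a change of time scale, so they do not converge to $\mathbf w_{\min}$.

**Example 3: Effects of both signs**

Let $X$ be uniform on $\{0,1\}$ and independent of $S$, and let $\ell_0,\ell_1$ not depend on $X$. Put $Y=H$ when $X=1$ and $Y=1-H$ when $X=0$. Then (A1)–(A3) hold and $c(1)=-c(0)=1/2$. The zero weights are fair, so the minimum of $B$ is $0$ although $\delta\ne0$.

## 6 Conclusion

Once the fairness equation is solved, the loss in the main theorem of [1] separates into two functions of one variable. The optimum and the convergence of descent both follow from this form. We have not treated the third theorem of [1], in which $a$ and $b$ are comparable. It would also be useful to describe the full set of initial weights from which unconstrained descent succeeds.

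## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

Negating the observed logits and the outgoing weight preserves $A$ and $B$, because $\sigma(-z)=1-\sigma(z)$, and it commutes with (1). So we may assume $\delta=-r^2$.

**(i)** Since $\alpha\ne0$ and $\sigma$ is injective, the weights are fair exactly when
$$w\,[(u+v)_+-v_+]=r^2 .\tag{4}$$
In particular, $w\neq0$ and $u\ne0$.

If $w<0$, then (4) gives $v_+\ge r^2/|w|$, so $B>|w|+r^2/|w|\ge2r$.

If $w>0$, then (4) reads $(u+v)_+=v_++r^2/w$. The right side is positive, so the unique solution is $u=r^2/w+v_-$. Hence
$$B=F(w,v)=2r+\frac{(w-r)^2}{w}+\max(v,-2v).\tag{5}$$
This is at least $2r$, with equality exactly when $w=r$ and $v=0$, and then $u=r$.

**(ii)** By (5), the slope in $w$ is $1-r^2/w^2$. The slope in $v$ is $-2$ for $v<0$, is $1$ for $v>0$, and lies in $[-2,1]$ at $0$. So each coordinate steps toward its target, $r$ or $0$, whenever it is not already there.

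The coordinate $w$ decreases only when $w>r$, and then by less than $\eta_t\le r/2$. Thus $w_t\ge\min(w_0,r/2)>0$. The iteration is therefore well defined, the slopes are bounded, and the step lengths tend to $0$.

Fix $\varepsilon>0$ and either coordinate, and wait until all steps are shorter than $\varepsilon$. While the distance to the target exceeds $\varepsilon$, the slope has magnitude at least some $c_\varepsilon>0$, so each step reduces the distance by at least $c_\varepsilon\eta_t$. Since $\sum_t\eta_t=\infty$, the distance eventually becomes at most $\varepsilon$. It stays so, because each later step is shorter than $\varepsilon$ and either points toward the target or starts at it.

Hence $w_t\to r$ and $v_t\to0$. It follows that $u_t=r^2/w_t+(v_t)_-\to r$ and $B\to2r$. $\blacksquare$

### A.2 Proof of Theorem 4.2

By the same symmetry, assume $\delta=-r^2$. The stated weights give $z_1=z_0$ everywhere, so they have $A=0$, $B=2r$, and $L=2br$. Weights with $B>2r$ are worse in both problems, so suppose $B\le2r$.

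Put $W=\sum_i|w_i|$ and $U=\sum_i|u_i|$. Since ReLU is $1$-Lipschitz, every $\mathbf x$ satisfies
$$r^2-\big(z_0(\mathbf x)-z_1(\mathbf x)\big)\le\sum_i|w_i||u_i|\le WU\le\frac{(W+U)^2}{4}\le\frac{B^2}{4}\le r^2.\tag{6}$$
Every gap $z_0(\mathbf x)-z_1(\mathbf x)$ is therefore at least $r^2-B^2/4\ge r(2r-B)/2\ge0$.

On $\{B\le2r\}$, all logits lie in a fixed bounded interval, on which $\sigma'\ge\kappa$ for some $\kappa>0$. By (A7), the terms of $A$ cannot cancel, so
$$A\ge\kappa\sum_{\mathbf x}|c(\mathbf x)|\big(z_0(\mathbf x)-z_1(\mathbf x)\big)\ge\gamma(2r-B),\qquad\gamma=\frac{\kappa r}{2}\sum_{\mathbf x}|c(\mathbf x)|>0.\tag{7}$$

If $A=0$, then some gap vanishes, and (6) holds with equality throughout. This forces $W=U=r$, all $\mathbf p_i$ and $v_i$ to vanish, and $w_iu_j=0$ for $i\ne j$. Some $i$ has $w_iu_i\ne0$, so all other nodes vanish. The zero gap now reads $w_i(u_i)_+=r^2$, which gives $w_i=u_i=r$.

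Finally, let $b<a\gamma$. If $B<2r$, then (7) gives $L-2br\ge(a\gamma-b)(2r-B)>0$. If $B=2r$, then $L-2br=aA$, which vanishes only at the weights just found. $\blacksquare$

### A.3 Proof of Proposition 4.3

Assume $\delta=-r^2$. Put $h=(u+v)_+-v_+$, so that $z_1-z_0=wh-r^2$, and let $B_0$ be the initial value of $B$. By (3), the flow stays in the compact set where $B\le B_0$ and $A\le(b/a)B_0$.

On $\{B\le B_0\}$, the logits lie in a bounded interval, where $\sigma'$ is bounded below by a positive constant. So for small $b/a$ we have $wh\ge r^2/2$ along the flow. By continuity, $w$ stays positive. Since $h\le|u|\le B_0$, in fact $w\ge r^2/(2B_0)$.

The integral in (3) is bounded and $\partial L$ has closed graph, so the flow has a limit point $\mathbf q=(w,u,v)$ with $0\in\partial L(\mathbf q)$. The bounds above hold at $\mathbf q$. In particular $h>0$ there, and hence $u>0$ and $u+v>0$.

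If $A(\mathbf q)\ne0$, the $u$-coordinate of every subgradient at $\mathbf q$ is $b\pm a|\alpha|w\sigma'(z_1)$, which is nonzero for small $b/a$. So $\mathbf q$ is fair.

At $\mathbf q$ we have $\sigma'(z_0)=\sigma'(z_1)$, so $\partial A(\mathbf q)$ lies in the span of the limiting gradients of $wh$. These are $(h,w,0)$ if $v>0$, $(h,w,w)$ if $v<0$, and both if $v=0$. Stationarity puts a subgradient $(1,1,\theta)$ of $B$ in this span, where $\theta=\operatorname{sign}(v)$ if $v\ne0$. This is impossible unless $v=0$ and $h=w$. Then $u=h$ and $wh=r^2$ give $\mathbf q=\mathbf w_{\min}$.

Hence $L$ decreases to $L(\mathbf w_{\min})$ along the flow. For $b/a<\gamma$, Theorem 4.2 shows that no other point has this loss. The bounded flow thus has $\mathbf w_{\min}$ as its only limit point. $\blacksquare$
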